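# Robust Newton Basins Are Fractal at Infinity for Almost Every Polynomial of Degree at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalantari's Robust Newton Method (RNM) shortens the Newton step so that the modulus of a complex polynomial always decreases. Its pictures show no fractals, and when the critical points are simple its basin boundaries have Hausdorff dimension one. We ask what the basins look like far from the roots. For each $n\ge3$ and almost every polynomial of degree $n$, we prove that the boundary of every basin has box dimension exactly $4/3$ on the Riemann sphere, although its bounded parts have box dimension at most one. For an open dense set of polynomials of degree $n$, every basin alternates with another one in stripes of width $O(1/|z|)$ throughout a sector. If $n\geq 3$ and the real and imaginary parts of the roots are algebraically independent, the proportion of seeds on a half-line that find a given root varies continuously with the direction of the half-line. The main step is a separatrix splitting theorem, proved with Nevanlinna theory.

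**Keywords:** Complex Polynomial, Robust Newton Method, Basin of Attraction, Box Dimension, Nevanlinna Theory.

## 1 Introduction

Which root does an iterative method find from a given seed? Cayley [3] asked this for Newton's method. For a quadratic the answer is a pair of half-planes, but already for $z^3-1$ the basins have a fractal boundary. A constant damping factor does not remove the fractal [5]. Some methods with adaptive steps, such as the one studied in [7], produce much smoother pictures.

The Robust Newton Method of Kalantari [10] is a particularly explicit method of this kind. For a monic polynomial $p$ of degree $n$ it iterates

$$
\hat N_p(z)=z-\frac{p(z)\overline{p'(z)}}{9A(z)^2},\qquad A(z)=\max_{0\le j\le n}|a_j(z)|,\qquad a_j=\frac{p^{(j)}}{j!}. \tag{1}
$$

This map is locally Lipschitz, moves no point by more than $1/9$, and satisfies

$$
|p(\hat N_p(z))|^2\le |p(z)|^2-\frac{|p(z)p'(z)|^2}{9A(z)^2}. \tag{2}
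$$

Consequently every orbit converges to a root or to a critical point [11, Theorem 3.2].

It was observed in [10], from polynomiographs, that RNM appears to remove the fractal structure of the basin boundaries. The revised version [11] supports this with two theorems. For $z^n-1$ the basins are the Voronoi sectors of the roots. And if the nonroot critical points are simple, the boundaries lie in countably many Lipschitz curves, so that they have Hausdorff dimension one.

A polynomiograph shows a bounded window, and Hausdorff dimension does not detect how countably many curves accumulate. It is therefore natural to ask:

*Do the basins of RNM, seen from far away, divide the plane into sectors?*

We show that for typical polynomials of degree at least three they do not. There are whole sectors in which moving the seed $z$ by $O(1/|z|)$ changes the root that is found. For almost every polynomial, the resulting boundaries have spherical box dimension $4/3$, whatever the degree. We do not estimate the opening of these sectors, which may be very small.

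Several ideas in the proof have earlier sources. The invariant curves at infinity are parabolic curves, as in Hakim [8]. The count that gives $4/3$ is analogous to the one for power spirals [14], which were studied at infinity in [13]. The use of global function theory to exclude coinciding separatrices goes back to Ushiki [15], who treated entire diffeomorphisms. Our maps have poles, are not invertible, and change their formula along an orbit, so that theorem does not apply. We factor an invariant curve through a nonhyperbolic Riemann surface, as Eremenko [6] does in one variable, and use growth estimates of the kind known for difference equations [1].

Section 2 states the results and Section 3 gives examples. Section 4 constructs the normal form at infinity (Theorem 1). Section 5 proves three auxiliary lemmas and the Splitting Theorem (Theorem 2). Section 6 deduces the stripes (Theorem 3) and the dimension (Theorem 4).

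## 2 The Robust Newton Rays

Let $\theta_1,\dots,\theta_n$ be the roots of $p$ and let $\Theta$ be the set of roots. The basin $B(\theta)$ consists of the seeds whose orbits converge to $\theta$. It is open [11, Theorem 3.5]. Let $J(\theta)$ be its boundary in $\mathbb C$, and let $E$ be the set of seeds that lie in no basin. Then $J(\theta)\subset E$.

For $X\subset\mathbb C$, let $\operatorname{Cov}(X,\varepsilon)$ be the least number of spherical discs of radius $\varepsilon$ that cover $X$. The box dimension of $X$ is the limit of $\log\operatorname{Cov}(X,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Constants may depend on $p$.

**Theorem 1. (Normal Form at Infinity)** *Let $n\ge2$ and $\kappa=2n/9$. For some $t_0$ there is a real-analytic bi-Lipschitz map $H$ on $\{|\zeta|^2>\kappa t_0\}$, whose image contains the exterior of a disc, such that $H(\zeta)=\zeta+O(1)$ and $DH(\zeta)\to I$ as $\zeta\to\infty$, and such that $\Gamma(t,\varphi)=H(\sqrt{\kappa t}\,e^{i\varphi})$ satisfies*

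$$
\hat N_p(\Gamma(t+1,\varphi))=\Gamma(t,\varphi),\qquad t>t_0 . \tag{3}
$$

*Locally in $p$, the number $t_0$ can be fixed and $\Gamma$ depends continuously on $p$.*

**Definition 1.** The curve $t\mapsto\Gamma(t,\varphi)$ is the *Robust Newton ray* of angle $\varphi$.

**Definition 2.** The polynomial $p$ is *generic* if the $2n$ numbers $\operatorname{Re}\theta_j,\operatorname{Im}\theta_j$, or equivalently $\theta_j,\bar\theta_j$, are algebraically independent over $\mathbb Q$.

Almost every polynomial is generic. Here Lebesgue measure may be taken on the roots or on the coefficients.

**Theorem 2. (Splitting Theorem)** *If $p$ is generic of degree $n\ge3$, every Robust Newton ray meets $E$ in at most countably many points.*

Thus a basin boundary cannot run along a ray. Since (3) makes the basins periodic in $t$, the boundary has to keep crossing the rays as it goes to infinity.

**Theorem 3. (Stripes at Infinity)** *Let $p$ be generic of degree $n\ge3$ and let $\theta$ be a root.*

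*(i) For every direction $\alpha$ the limit*

$$
\delta_\theta(\alpha)=\lim_{r\to\infty}\frac1r\,\operatorname{meas}\{s\in[0,r]: se^{i\alpha}\in B(\theta)\}
$$

*exists. The functions $\delta_\theta$ are continuous and sum to $1$, and none vanishes identically.*

*(ii) There are a root $\theta'\ne\theta$, a sector of positive opening and a constant $C$ such that every sufficiently large $z$ in the sector lies within distance $C/|z|$ of both $B(\theta)$ and $B(\theta')$.*

*(iii) For some $C>0$, all large $r$ and all small $\varepsilon$,*

$$
\mathcal H^1\big(J(\theta)\cap\{|z|\le r\}\big)\ge r^3/C,\qquad \operatorname{Cov}(J(\theta),\varepsilon)\ge\varepsilon^{-4/3}/C,
$$

*where $\mathcal H^1$ denotes Euclidean length.*

*Parts (ii) and (iii) also hold for all polynomials of degree $n$ close enough to $p$. Hence they hold on an open dense set of full measure.*

**Theorem 4. (Dimension Theorem)** *For each $n\ge3$, almost every monic polynomial of degree $n$ has the following properties.*

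*(i) For every compact $K\subset\mathbb C$ there is a $C$ with $\operatorname{Cov}(E\cap K,\varepsilon)=O(\varepsilon^{-1}\log^C(1/\varepsilon))$.*

*(ii) For every root $\theta$,*

$$
\operatorname{Cov}(J(\theta),\varepsilon)\asymp\operatorname{Cov}(E,\varepsilon)\asymp\varepsilon^{-4/3}.
$$

*In particular, every basin boundary has spherical box dimension $4/3$.*

**Remark 1.** The map (1) fixes the critical points, whereas the algorithm of [10] takes a special step when it lands exactly on one. This affects only seeds in $E$. The resulting basin lies between $B(\theta)$ and $B(\theta)\cup E$, and its boundary lies in $E$ and separates $B(\theta)$ from the other basins. The proofs of Theorems 3 and 4 apply to it unchanged.

## 3 Quadratic and Cubic Examples

**Example 1.** After an isometry of the plane, a quadratic with distinct roots is $z^2-a^2$ with $a>0$. For $z\ne0$, with $\tau=|p'(z)|^2/9A(z)^2\le 1/9$,

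$$
\operatorname{Re}\hat N_p(z)=\Big(1-\frac\tau2+\frac{\tau a^2}{2|z|^2}\Big)\operatorname{Re}z .
$$

The factor is positive, and it exceeds $1$ when $|z|<a$. So the basins are the two open half-planes, as shown in [10] for $a=1$. The hypothesis $n\ge3$ is therefore necessary.

**Example 2.** For $z^3-1$ the basins are sectors [11], so each $\delta_\theta$ is the indicator function of an arc. By Theorem 3, arbitrarily small perturbations destroy this picture. An explicit cubic covered by Theorem 3 is the one with roots

$$
e^{\sqrt2}+ie^{\sqrt3},\qquad e^{\sqrt5}+ie^{\sqrt7},\qquad e^{\sqrt{11}}+ie^{\sqrt{13}}.
$$

It is generic by the Lindemann–Weierstrass theorem.

## 4 Proof of the Normal Form Theorem

We treat $\bar z$ as an independent variable $w$. Put

$$
h=\tfrac19,\quad q(w)=\overline{p(\bar w)},\quad b_j=q^{(j)}/j!,\quad R=p'/p,\quad S=q'/q,
$$

and define rational maps

$$
F_j(z,w)=(z,w)-h\,\frac{\big(p(z)q'(w),\ p'(z)q(w)\big)}{a_j(z)b_j(w)},\qquad 0\le j\le n .
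$$

Where $A=|a_j|$, the map $\hat N_p$ is the restriction of $F_j$ to the plane $w=\bar z$. For large $|z|$ the index is $j=0$, and we write

$$
F(z,w)=F_0(z,w)=(Z,W)=\big(z-hS(w),\ w-hR(z)\big). \tag{4}
$$

### 4.1 Proof of Theorem 1

For this proof only, translate so that $\sum\theta_j=0$. Then $zR(z)=n+z^{-2}\sum\theta_j^2+O(z^{-3})$, and similarly for $wS(w)$. Write

$$
z=\sqrt{\kappa\sigma}\,e^{i\psi},\qquad w=\sqrt{\kappa\sigma}\,e^{-i\psi},
$$

with $|\sigma|$ large, $|\arg\sigma|<3\pi/4$ and $|\operatorname{Im}\psi|<2$. The identities

$$
ZW=zw-h(zR+wS)+h^2RS,\qquad \frac{Z/W}{z/w}=\frac{zw-hwS}{zw-hzR}
$$

show that $F$ acts by

$$
\sigma\mapsto\sigma-1+\frac{\beta(\psi)}{\sigma}+O(|\sigma|^{-3/2}),\qquad \psi\mapsto\psi+O(|\sigma|^{-2}), \tag{5}
$$

where $\beta$ is a real trigonometric polynomial.

On the complex domain $\operatorname{Re}t>t_0$, $|\operatorname{Im}\varphi|<1$ we seek

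$$
\sigma=t-\beta(\varphi)\log t+\xi(t,\varphi),\qquad \psi=\varphi+\eta(t,\varphi)
$$

such that $F$ lowers $t$ by one. Use the Banach space of holomorphic pairs $x=(\xi,\eta)$, $2\pi$-periodic in $\varphi$, with norm $\sup\max(|\xi|,|t|^{1/2}|\eta|)$. By (5), the requirement is

$$
x(t-1,\varphi)-x(t,\varphi)=e(t,\varphi,x(t,\varphi)),
$$

where $e=(e_1,e_2)$ is holomorphic, and $e_1=O(|t|^{-3/2})$, $e_2=O(|t|^{-2})$ for $|\xi|\le1$, $|\eta|\le|t|^{-1/2}$. Consider the operator

$$
x\mapsto\sum_{k\ge1}e\big(t+k,\varphi,x(t+k,\varphi)\big).
$$

It maps the unit ball into a ball of radius $O(t_0^{-1/2})$. By Cauchy's estimates it is a contraction of the ball of radius $1/2$ when $t_0$ is large. Its fixed point solves the equation and is real for real $t,\varphi$. All estimates are locally uniform in $p$, so the fixed point depends continuously on $p$.

Put $\Gamma=\sqrt{\kappa\sigma}\,e^{i\psi}$ and $\zeta=\sqrt{\kappa t}\,e^{i\varphi}$. Then (3) holds, and $\log(\Gamma/\zeta)=O(\log|t|/|t|)$. At real points, Cauchy's estimates give the same bound after applying $t\partial_t$ or $\partial_\varphi$. Hence $H(\zeta)-\zeta\to0$ and $DH\to I$. After increasing $t_0$, the map $H-\mathrm{id}$ has Lipschitz constant less than $1/2$. So $H$ is bi-Lipschitz, and by the contraction principle its image contains all large points. $\square$

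### 4.2 The Complexified Rays

Fix a real $\varphi$ and let $\gamma(t)=(z(t),w(t))$ be the solution just constructed. Since $\partial_t\sigma=1+O(|t|^{-1/2})$ has positive real part on a right half-plane, $\gamma$ is injective there. The equation

$$
\gamma(t-1)=F(\gamma(t)) \tag{6}
$$

extends both coordinates meromorphically to all of $\mathbb C$. Undoing the translation, we obtain a holomorphic map $\gamma:\mathbb C\to\hat{\mathbb C}^2$ that satisfies (6), is injective on a right half-plane, and equals $(\Gamma,\bar\Gamma)(t,\varphi)$ for real $t>t_0$.

## 5 Proof of the Splitting Theorem

Throughout this section $p$ is generic and $n\ge3$. When we count parameters, $p$ and $q$ range independently over the monic polynomials of degree $n$. Genericity says that our pair $(p,q)$ lies in no proper subvariety of $\mathbb C^{2n}$ defined over $\mathbb Q$.

**Lemma 1. (Auxiliary Lemma on Critical Points)** *No $F_j$ has identically vanishing Jacobian. At each critical point $c$ of $p$, the maximum defining $A(c)$ is attained by a single index $j\neq1$, and $(c,\bar c)$ is a saddle of $F_j$ with eigenvalues*

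$$
1\pm\nu_c,\qquad \nu_c=\frac{2|a_0(c)a_2(c)|}{9|a_j(c)|^2}\in(0,2/9].
$$

**Proof.** Let $L\to\infty$. For $j=0,1$ the map $L^{-1}F_j(Lz,Lw)$ tends to a nonzero multiple of the identity. For $j\ge2$ the map $L^{1-2j}F_j(Lz,Lw)$ tends to a nonzero multiple of $(zw)^{j-1}(z,w)$. These limits have nonzero Jacobians.

Fix $i\ne j$. Consider the pairs $(p,q)$ having critical points $c,c'$ with $a_i(c)b_i(c')=a_j(c)b_j(c')\ne0$. They form a constructible set defined over $\mathbb Q$. Multiplying the roots of $p$ by $L$ multiplies $a_i(c)$ by $L^{n-i}$, so only finitely many rescalings of a given pair lie in this set. It therefore lies in a proper subvariety defined over $\mathbb Q$, and the maximizing index is unique. It is not $1$ because $a_1(c)=0$. Genericity also gives $p(c)p''(c)\ne0$, and the eigenvalues follow by differentiation. $\square$

Let $\mathcal D=\{(z,w)\in\mathbb C^2:p(z)q(w)\ne0\}$. Call $x\in\hat{\mathbb C}^2$ a *triple point* if every neighborhood of $x$ contains three distinct points of $\mathcal D$ with the same image under $F$. Note that $F$ is holomorphic as a map $\mathbb C^2\to\hat{\mathbb C}^2$.

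**Lemma 2. (Auxiliary Lemma on Triple Points)** *Every triple point lies in $\mathbb C^2$, and its image under $F$ is not a triple point.*

**Proof.** At $(z_0,\infty)$ with $z_0\in\hat{\mathbb C}\setminus\Theta$, the map $F$ is holomorphic and has unipotent derivative in the coordinates $(z,1/w)$ or $(1/z,1/w)$. So it is locally injective.

Near $(\theta,\infty)$ with $\theta\in\Theta$, the value $Z$ is close to $\theta$. A preimage of $(Z,W)$ is determined by its second coordinate, which solves

$$
G_Z(w):=w-hR(Z+hS(w))=W .
$$

We have $G_\theta(w)=(1-1/n)w+O(1)$. Fix a large $\rho$ and let $Z$ be close to $\theta$. Then $|G_Z(w)-(1-1/n)w|<\rho/2$ on the circles $|w|=\rho$ and $|w|=3\rho$. On at least one of them $|(1-1/n)w-W|\ge2\rho/3$, so there $G_Z-W$ has winding number $0$ or $1$. Outside that circle $S$ is small and univalent, so $G_Z$ has at most two poles there, including $\infty$. By the argument principle there are at most two solutions with $|w|>3\rho$. Exchanging $z$ and $w$ completes the proof of the first assertion.

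Suppose that $x=(z,w)$ and $F(x)=(Z,W)$ are both triple points. Both are finite, so $x\in\mathcal D$. By Hurwitz's theorem, $s\mapsto s-hS(W+hR(s))-Z$ vanishes to order at least three at $s=z$. Put

$$
P_k=\sum_j(z-\theta_j)^{-k},\qquad Q_k=\sum_j(w-\bar\theta_j)^{-k}.
$$

The vanishing of the first two derivatives reads

$$
h^2P_2Q_2=1,\qquad hP_2^2Q_3=P_3Q_2 . \tag{7}
$$

Now let $p,q$ and $x\in\mathcal D$ vary. By Newton's identities, $z,w,P_1,\dots,P_n,Q_1,\dots,Q_n$ are coordinates on the space of these triples, and they range over a Zariski open set. Equations (7) determine $Q_2,Q_3$ from the other coordinates. They thus define an irreducible variety $V$ of dimension $2n$.

Let $V'\subset V$ be the closed subset where $F(x)\notin\mathcal D$ or the Jacobian $1-h^2R'S'$ vanishes at $F(x)$. It is defined over $\mathbb Q$. To see that it is proper, choose $p,z$ with $p'(z)=0\ne p(z)p''(z)$, solve (7), and vary $Q_1$ alone. For all but finitely many $Q_1$ we get a point of $V$ for which $F(x)=(z-hQ_1,w)$ lies in $\mathcal D$ and has Jacobian $1+h^2Q_2R'(z-hQ_1)\ne0$.

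Hence $\dim V'<2n$, and no point of $V'$ lies over our generic pair. So $F$ is locally injective at $F(x)$, a contradiction. $\square$

We need two standard tools.

*Branches.* A branch is an irreducible germ of a complex curve at a point of $\hat{\mathbb C}^2$. Puiseux parametrizations make the set of all branches a disjoint union of Riemann surfaces, which we call *components*. The map $\iota=(z,w)$ sending a branch to its base point is holomorphic. Every nonconstant holomorphic map from a connected Riemann surface to $\hat{\mathbb C}^2$ has a unique holomorphic lift through $\iota$, which assigns to each point its image germ. A component is compact exactly when $z,w$ are algebraically dependent on it, and then it is the normalization of an algebraic curve.

Let $G$ be a rational map with Jacobian not identically zero, such that $G\circ\iota$ is defined and nonconstant on a component. Then the lift of $G\circ\iota$ has fibers of bounded size. Indeed, all but finitely many fibers of $G$ have bounded size, and $k$ distinct branches mapped onto one branch give $k$ distinct preimages of each nearby point on it.

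*Nevanlinna theory* [9]. We use the usual functions $m,N,T$, the subadditivity of $T$, and the identity $T(r,R\circ u)=nT(r,u)+O(1)$. For a pair of functions, $T$ denotes the sum of the two characteristics. We also use the following facts for nonconstant meromorphic functions.

- **(N1)** If $u$ is algebraic over $\mathbb C(u_1,u_2)$, then $T(r,u)=O(T(r,u_1)+T(r,u_2))$.
- **(N2)** If $g(y)=ay^k+\cdots$ is a nonconstant polynomial and $s>1$, then
$$T(s^{-1}|a|r^k,u)-O(1)\le T(r,u\circ g)\le T(s|a|r^k,u)+O(1).$$
This follows by comparing spherical areas in the Ahlfors–Shimizu form of $T$.
- **(N3)** If $u$ has finite order and $\Delta\subset\mathbb C$ is finite, then
$$\sum_{a\in\Delta}m\Big(r,\frac1{u-a}\Big)+N\Big(r,\frac1{u'}\Big)\le2T(r,u)+O(\log r).$$

For functions meromorphic only on $r_0\le|\zeta|<\infty$, the first main theorem, the Ahlfors–Shimizu formula and (N3) hold with error $O(\log r)$; see [2].

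**Lemma 3. (Auxiliary Lemma on Uniformization of Rays)** *The lift $\tilde\gamma$ of a complexified ray is an isomorphism from $\mathbb C$ onto a component. In particular, the coordinates of $\gamma$ are algebraically independent.*

**Proof.** Let $Y$ be the component containing $\tilde\gamma(\mathbb C)$. By (6), $F\circ\iota$ lifts to a map $f:Y\to Y$ with bounded fibers such that $\tilde\gamma(t-1)=f(\tilde\gamma(t))$. On $Y$,

$$
z\circ f=z-hS(w),\qquad w\circ f=w-hR(z). \tag{8}
$$

*Step 1: reduction to $\deg f\ge2$.* Since $Y$ receives a nonconstant map from $\mathbb C$, it is the sphere, the plane, $\mathbb C^*$ or a torus.

In the last two cases $f$ lifts to an affine bijection of the universal cover $\mathbb C$. The corresponding lift of $\tilde\gamma$ is injective on a right half-plane, so by the functional equation it is injective everywhere, hence affine. Then $\gamma$ is periodic, contrary to its injectivity on a half-plane.

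So either $Y=\hat{\mathbb C}$ and $f$ is rational, or $Y=\mathbb C$ and $f$ is a polynomial. Let $d=\deg f$. If $d=1$, the same argument shows that $\tilde\gamma$ is injective, hence Möbius. The function $z(t)$ is not rational, because $|z(t)|\asymp\sqrt t$ as $t\to+\infty$. So $Y=\mathbb C$ and the lemma holds. From now on we assume $d\ge2$ and seek a contradiction.

*Step 2: $f$ has a parabolic point.* On a smaller right half-plane, $\tilde\gamma$ is injective and omits an open set. In a suitable Möbius coordinate its image there has finite area, so $\tilde\gamma'(t)\to0$ as $t\to+\infty$. The accumulation set of $\tilde\gamma(t)$ is thus a connected set of fixed points of $f$, that is, a single fixed point $y_0\in\hat{\mathbb C}$.

The point $y_0$ is not attracting, because $\tilde\gamma(t)=f^m(\tilde\gamma(t+m))$ for all $m$. As $\infty$ is attracting for a polynomial, $y_0\in Y$ in both cases. Both $z$ and $w$ have poles at $y_0$. Choose a local coordinate with $z=y^{-k}$. By (8), $(f(y)/y)^k=1+O(y^2)$. Along the ray $\arg z$ converges, so $\arg y$ converges too, and $f'(0)=1$. Hence

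$$
f(y)=y+O(y^3)\quad\text{at }y_0 . \tag{9}
$$

*Step 3: $Y$ is not the sphere.* Otherwise $z,w$ are rational functions, and (8) gives

$$
d\deg z\le\deg z+n\deg w,\qquad d\deg w\le\deg w+n\deg z . \tag{10}
$$

Thus $d\le n+1$.

Suppose first that $d\le n$. Place $y_0$ at $\infty$. By (9), $f(y)=y+f_1(y)/f_2(y)$, where $f_2$ is monic of degree $d-1$ and $\deg f_1\le d-2$. An affine conjugation makes $f_1$ monic and removes the term $y^{d-2}$ from $f_2$. So $f$ is defined over an algebraically closed field $\Bbbk\subset\mathbb C$ of transcendence degree at most $2d-4$.

By (8), the finite set $\{z\in\Theta\}\cup\{w=\infty\}$ is forward invariant under $f$. So is $\{w\in\bar\Theta\}\cup\{z=\infty\}$. Their points are preperiodic and therefore lie in $\Bbbk\cup\{\infty\}$. It follows that

$$
z-\theta_1=\alpha z_*,\qquad w-\bar\theta_1=\alpha'w_*,\qquad z_*,w_*\in\Bbbk(y),
$$

for some constants $\alpha,\alpha'$, and that $\theta_j-\theta_1\in\alpha\Bbbk$ and $\bar\theta_j-\bar\theta_1\in\alpha'\Bbbk$ for all $j$. Substitution in (8) gives $\alpha\alpha'\in\Bbbk$. All $\theta_j,\bar\theta_j$ thus lie in $\Bbbk(\theta_1,\bar\theta_1,\alpha)$. This field has transcendence degree at most $2d-1<2n$, contradicting genericity.

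Suppose next that $d=n+1$. Equality holds in (10), so $w$ and $R(z)$ have no common pole, and neither do $z$ and $S(w)$. Hence $f$ maps poles of $w$ to poles of $w$, and along such an orbit $z$ has a constant value outside $\Theta$.

Consider a periodic pole of $w$. Its multiplier is a root of unity, because $w\circ f^m\sim w$ there for every $m$. So some iterate has the local form $f^m(y)=y+ay^l+\cdots$ with $a\ne0$ and $l\ge2$. Every nonconstant meromorphic $u$ then satisfies $u\circ f^m-u\sim ay^lu'$. Iterating (8), we get

$$
ay^lz'\sim-\frac{mnh}{w},\qquad ay^lw'\sim-h\sum_{k<m}R(z\circ f^k).
$$

If $z$ were finite at this point, we would have $w'/w=O(z')=O(1)$, which is impossible at a pole of $w$. So $z=\infty$, and then the two relations give $w'/w\sim z'/z$. The poles of $z$ and $w$ therefore have the same order.

Every pole of $w$ is preperiodic, so it is also a pole of $z$. By (8), the value of $z/w$ is constant along an orbit of common poles. Together with the symmetric argument, this shows that $z$ and $w$ have the same polar divisor. The same is then true of $z\circ f$ and $w\circ f$, and by subtraction of $S(w)$ and $R(z)$. Hence $p(z)/q(w)$ has no zeros or poles, and is constant.

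Near $y_0$ write $w=\chi(z)$, a Puiseux series at infinity. Differentiating $p(z)/q(w)$ gives

$$
\chi'(z)=\frac{R(z)}{S(w)}=\frac{\chi(Z)-\chi(z)}{Z-z},\qquad Z=z\circ f .
$$

Here $0\neq Z-z\to0$. If $\chi$ were not affine, $\chi''$ would be asymptotic to a nonzero multiple of a power of $z$, and

$$
\chi(Z)-\chi(z)-\chi'(z)(Z-z)\sim\tfrac12\chi''(z)(Z-z)^2\ne0 .
$$

So $\chi$ is affine, and $\bar\Theta=\chi(\Theta)$. The roots and their conjugates then have transcendence degree at most $n+2<2n$, again a contradiction.

*Step 4: $Y$ is not the plane.* Otherwise $f$ is a polynomial, and $d\ge3$ by (9). Use a Böttcher coordinate $\zeta$ near $\infty$, in which $f(\zeta)=\zeta^d$ [12]. Put $T(r)=T(r,z)+T(r,w)$. Since $Y$ is not compact, $z$ and $w$ are not both rational, so $T(r)/\log r\to\infty$. By (8), $T(r^d)\le(n+1)T(r)+O(\log r)$. Hence

$$
T(r)=O((\log r)^s)\qquad\text{whenever } s>1 \text{ and } d^s>n+1 . \tag{11}
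$$

Let $\omega=e^{2\pi i/d}$. The maps $\iota(\omega^k\zeta)$, $0\le k<d$, have the same image under $F$. They are distinct maps, by uniqueness of lifts.

Suppose that $n\le6$. Then (11) holds with some $s<2$. For each of the four coordinates of $\iota(\zeta)$ and $\iota(\zeta^d)$, the spherical area $\mathcal A(r)$ of the image of $r_0<|\zeta|<r$, with multiplicity, is $O(T(r^2)/\log r)=o(\log r)$. The spherical length $\ell(r)$ of the image of $|\zeta|=r$ satisfies

$$
\int_{r_0}^r\ell(\rho)^2\,\frac{d\rho}\rho=O(\mathcal A(r))
$$

by the Cauchy–Schwarz inequality. So all four lengths tend to zero along some sequence $r_k\to\infty$. After passing to a subsequence, the images under $\iota$ of the circles of radii $r_k$ and $r_k^d$ shrink to points $x_0$ and $x_1$.

For all but finitely many $\zeta$ on each circle, $\iota(\zeta),\iota(\omega\zeta),\iota(\omega^2\zeta)$ are distinct points of $\mathcal D$. So $x_0$ and $x_1$ are triple points. By Lemma 2, $x_0\in\mathbb C^2$. Then $x_1=F(x_0)$ by continuity, which contradicts the same lemma.

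Suppose that $n\ge7$. Write $(z_1,w_1)=\iota(\zeta)$ and $(z_2,w_2)=\iota(\omega\zeta)$, and put

$$
u=z_1-z_2,\qquad v=w_1-w_2=h\big(R(z_1)-R(z_2)\big).
$$

If $u$ were constant, summing over the $d$ rotations would give $u=0$ and then $v=0$. So $u$ is not constant.

Let $R(z_1)$ have a pole of order $k$ at a point where $v$ has a pole of order $l$, with $0\le l<k$. Then $R(z_2)$ also has a pole of order $k$, so $z_1,z_2$ take values $\theta,\theta'\in\Theta$ there. Put $x_1=z_1-\theta$ and $x_2=z_2-\theta'$. The function

$$
x_1-x_2=x_1x_2\,(1/x_2-1/x_1)
$$

vanishes to order at least $2k-l$. So $u'$ vanishes to order at least $k-l$, and

$$
N(r,R(z_1))\le N(r,v)+N(r,1/u').
$$

Similarly, where $|R(z_1)|$ exceeds a large multiple of $1+|v|$, both $z_1$ and $z_2$ are within $O(1/|R(z_1)|)$ of roots. With $\Delta=\Theta-\Theta$ this gives

$$
m(r,R(z_1))\le m(r,v)+\sum_{a\in\Delta}m\Big(r,\frac1{u-a}\Big)+O(1).
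$$

Add these inequalities and apply (N3), which (11) permits:

$$
nT(r,z)\le T(r,v)+2T(r,u)+O(\log r)\le2T(r,w)+4T(r,z)+O(\log r).
$$

Adding the symmetric inequality yields $(n-6)T(r)=O(\log r)$, the final contradiction. $\square$

### 5.1 Proof of Theorem 2

We first show that $\gamma$ has infinite order. By (6), $hS(w(t))=z(t)-z(t-1)$ and $hR(z(t))=w(t)-w(t-1)$. For every $s>1$, (N2) gives

$$
(n-1)\,T(r,\gamma)\le T(sr,\gamma)+O(1).
$$

Thus $T(sr,\gamma)\ge\frac32T(r,\gamma)$ for large $r$, and the order of $\gamma$ is at least $\log(3/2)/\log s$. Now let $s\to1$.

Suppose that $\Gamma(t,\varphi)\in E$ for uncountably many $t$. Each of these orbits converges to a critical point. By Lemma 1 it reaches the local stable manifold of that point after finitely many steps, and each step is given by one of the maps $F_j$.

There are only countably many such itineraries. So there are a critical point $c$ and a composition $G=F_{j_m}\circ\dots\circ F_{j_1}$ with the following property: for uncountably many $t$, the map $G$ is holomorphic at $\gamma(t)$ and sends it into $M$, the complex local stable manifold of $(c,\bar c)$ for the map $F_j$ of Lemma 1. One of these values of $t$ is a limit of others. By the identity theorem, $G\circ\gamma$ maps a disc into $M$.

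By Lemmas 1 and 3, the coordinates of $G\circ\gamma$ are algebraically independent, and its lift $g_0:\mathbb C\to X$ to a component $X$ has bounded fibers. The surface $X$ is neither compact nor hyperbolic, so it is $\mathbb C$ or $\mathbb C^*$. An entire function with finite fibers is a nonconstant polynomial. Hence $g_0$ is a polynomial and $X=\mathbb C$. Write $\Phi=\iota|_X$, so that $G\circ\gamma=\Phi\circ g_0$.

The component $X$ contains the branches of the invariant disc $M$. Therefore $F_j\circ\Phi$ lifts to a polynomial $g:X\to X$, with

$$
F_j\circ\Phi=\Phi\circ g .
$$

It fixes the branch of $M$ at $(c,\bar c)$, with multiplier $\mu=1-\nu_c\in(0,1)$. By Lemma 1 and (N1), $T(r,\Phi\circ g)\asymp T(r,\Phi)$. There are two cases.

- If $\deg g\ge2$, then (N2) gives $T(2r,\Phi)=O(T(r,\Phi))$.
- If $\deg g=1$, its leading coefficient is $\mu$, and (N2) gives $T(r,\Phi)=O(T(\sqrt\mu\,r,\Phi))$.

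In both cases $\Phi$ has finite order. By (N2) so does $G\circ\gamma=\Phi\circ g_0$, and by (N1) so does $\gamma$. This contradiction proves the theorem. $\square$

## 6 Proof of the Stripe and Dimension Theorems

### 6.1 Proof of Theorem 3

We first show that every basin is unbounded. The map $\hat N_p$ is continuous and moves points by at most $1/9$, so it is surjective by Brouwer's theorem. Every point therefore has a backward orbit.

By (2), along a bounded backward orbit the steps tend to zero and all accumulation points are zeros of $pp'$. So the orbit converges. If its initial point is not a root, the limit is a critical point, and by Lemma 1 the initial point lies in a forward image of a local unstable curve. These images have area zero, since $\hat N_p$ is locally Lipschitz. Hence almost every point of $B(\theta)$ has an unbounded backward orbit, and this orbit lies in $B(\theta)$.

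By (3), the condition $\Gamma(t,\varphi)\in B(\theta)$ depends only on $\varphi$ and on $t$ modulo $1$. It defines a nonempty open subset $U_\theta$ of a torus. Let $\delta^*_\theta(\varphi)$ be the measure of the slice $\{t\bmod1:(t,\varphi)\in U_\theta\}$.

(i): Each $\delta^*_\theta$ is lower semicontinuous and not identically zero. By Theorem 2 these functions sum to $1$ at every $\varphi$. So each is also upper semicontinuous, and hence continuous.

Write $re^{i\alpha}=\Gamma(t(r),\varphi(r))$ for large $r$. By Theorem 1, $\varphi(r)\to\alpha$ and $dr/dt\sim\frac12\sqrt{\kappa/t}$. Let $I$ be a finite union of closed intervals in the slice of $U_\theta$ over $\alpha$. For large $r$, the condition $t(r)\in I\pmod 1$ implies $re^{i\alpha}\in B(\theta)$, and the set of such $r$ has density equal to the measure of $I$.

So the lower density of $B(\theta)$ on the half-line is at least $\delta^*_\theta(\alpha)$. The basins are disjoint and these lower bounds sum to $1$. Therefore the densities exist, and $\delta_\theta=\delta^*_\theta$.

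(ii): By (i), $\delta_\theta$ is continuous and is neither identically $0$ nor identically $1$. So $0<\delta_\theta(\varphi_0)<1$ for some $\varphi_0$. There are then $t',t''$ and a root $\theta'\ne\theta$ with

$$
\Gamma(t',\varphi_0)\in B(\theta),\qquad \Gamma(t'',\varphi_0)\in B(\theta'). \tag{12}
$$

The same inclusions hold for all $\varphi$ in an open arc $I_0$ around $\varphi_0$. By periodicity, for $\varphi\in I_0$ and every $t>t_0$, the arc $\Gamma([t,t+1],\varphi)$ meets both basins. Its length is $O(t^{-1/2})$. Every large $z$ with argument in a closed subarc of $I_0$ lies on such an arc, with $t\asymp|z|^2$. This proves (ii).

(iii): Each of these arcs meets $J(\theta)$. Consider the part of $H^{-1}(J(\theta))$ in the annulus $2m\le t\le2m+1$. Its radial projection onto the inner circle covers the angles in $I_0$, so its length is at least a constant times $\sqrt m$. Summing over $m$ up to a small multiple of $r^2$ gives the bound $r^3/C$.

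By (ii), a large point $z$ of the sector is within spherical distance $O(|z|^{-3})$ of $J(\theta)$. So the spherical $\varepsilon$-neighborhood of $J(\theta)$ contains the part of the sector with $|z|>C\varepsilon^{-1/3}$. That part has spherical area $\asymp\varepsilon^{2/3}$. Dividing by $\varepsilon^2$ gives the lower bound for the covering number.

Finally, (ii) and (iii) use only Theorem 1 and (12). By (1), a simple root has an attracting disc that persists under small changes of $p$, and the orbits in (12) enter such discs in finitely many steps. Since $\Gamma$ is continuous in $p$, condition (12) is open in $p$. $\square$

### 6.2 Proof of Theorem 4

We use Siegel's theorem in the following form [17]. A holomorphic germ of $\mathbb C^2$ with diagonalizable linear part and nonzero eigenvalues $\lambda_1,\lambda_2$ is holomorphically linearizable if, for some $C$,

$$
|\lambda_1^{k_1}\lambda_2^{k_2}-\lambda_i|\ge C^{-1}(k_1+k_2)^{-C}\qquad(i=1,2;\ \ k_1,k_2\ge0;\ \ k_1+k_2\ge2).
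$$

For the eigenvalues $1\pm\nu_c$ this condition holds when $\log(1+\nu_c)/\log(1-\nu_c)$ is neither rational nor a Liouville number.

That ratio is a nonconstant analytic function of $\nu_c$. Multiplying the roots by $L>0$ multiplies the expression for $\nu_c$ in Lemma 1 by $L^{2j-2}$, where $j\ne1$. So the condition fails only for a null set of $L$. By Fubini's theorem, almost every $p$ is generic and satisfies the condition at all its critical points. Fix such a $p$. The normalized linearizations are unique, and hence real.

(i): Enlarge $K$ to a large sublevel set of $|p|$. It is forward invariant by (2). Around each root choose an open disc contained in its basin.

At each critical point $c$ choose an analytic chart $\Lambda_c$, defined on a neighborhood of $[-2,2]^2$, that conjugates $\hat N_p$ on $[-1,1]^2$ to $\operatorname{diag}(\lambda,\mu)$, where $\lambda=1+\nu_c$ and $\mu=1-\nu_c$. Take the images of these charts disjoint, and put $\Omega_c=\Lambda_c((-1,1)^2)$.

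Let $K_0$ be the part of $K$ outside the discs and the sets $\Omega_c$. By (2), an orbit visits $K_0$ at most $k_0$ times, for some fixed $k_0$. We use two kinds of *moves*.

- A *step* is the restriction of $\hat N_p$ to $K_0$.
- A *run of length $m$ at $c$* is the map $\hat N_p^m=\Lambda_c\circ\operatorname{diag}(\lambda^m,\mu^m)\circ\Lambda_c^{-1}$ on the domain $\Lambda_c(\{|x|<\lambda^{1-m},\,|y|<1\})$.

For a seed in $E\cap K$, the first $m_0$ iterations split into at most $k_0$ steps and $k_0+1$ runs. So $E\cap K$ is covered by $O(m_0^{k_0+1})$ sets $X$, each the domain of one such composition of moves. We estimate their areas and then their covering numbers.

There are $C,a>0$ such that, for every move and every Borel set $D\subset K$,

$$
\operatorname{area}(\text{preimage of }D)\le C\operatorname{area}(D)^a. \tag{13}
$$

For a run, the domain has area $O(\lambda^{-m})$ and the Jacobian is $\asymp(\lambda\mu)^m\ge\lambda^{-m}$, since $\nu_c\le2/9$. So the preimage has area

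$$
O\big(\min\{\lambda^{-m},\ \lambda^m\operatorname{area}(D)\}\big)=O\big(\operatorname{area}(D)^{1/2}\big).
$$

For a step, work on each set $\{A=|a_j|\}$. There the map is real rational, with denominator bounded below, and its Jacobian is a nonzero rational function by Lemma 1. The part where the Jacobian has modulus below $s$ has area $O(s^{a'})$ for some $a'>0$, by the sublevel estimate for a nonzero polynomial. On the rest, the preimage of $D$ has area $O(\operatorname{area}(D)/s)$, by change of variables and Bézout's theorem. Taking $s=\operatorname{area}(D)^{1/2}$ proves (13).

Each composition contains a run of length at least $(m_0-k_0)/(k_0+1)$. Pull the domain of that run back through the at most $2k_0$ earlier moves. By (13),

$$
\operatorname{area}(X)\le Ce^{-m_0/C}.
$$

Next regard the numbers $\lambda^m,\mu^m$ as real parameters. The sets $X$ then belong to finitely many families definable in the o-minimal structure $\mathbb R_{\rm an}$. By uniform cell decomposition [4], the boundary of each $X$ is a union of boundedly many points and monotone arcs. It therefore meets $O(1/\varepsilon)$ squares of an $\varepsilon$-grid, and every other square that meets $X$ lies in $X$. This gives the usual covering bound for tame sets (compare [16]),

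$$
\operatorname{Cov}(X,\varepsilon)=O\big(\varepsilon^{-1}+\varepsilon^{-2}\operatorname{area}(X)\big),
$$

uniformly in $m_0$ and $X$. Choosing $m_0=\lceil C\log(1/\varepsilon)\rceil$ proves (i).

(ii): The lower bound is Theorem 3(iii). Since $J(\theta)\subset E$, it remains to cover $E$.

By (i), the set of $(t\bmod1,\varphi)$ with $\Gamma(t,\varphi)\in E$ can be covered by $O(s^{-7/6})$ squares of side $s$, for every $0<s\le1$. On the period $m\le t\le m+1$, the spherical lengths of $\partial_t\Gamma$ and $\partial_\varphi\Gamma$ are $O(m^{-3/2})$ and $O(m^{-1/2})$.

For $m\le\varepsilon^{-2/3}$ take $s=\varepsilon m^{3/2}$. Each square splits into $m$ rectangles of size $s\times s/m$, whose images have spherical diameter $O(\varepsilon)$. The number of discs needed for these periods is therefore

$$
O\Big(\sum_{m\le\varepsilon^{-2/3}}m\,(\varepsilon m^{3/2})^{-7/6}\Big)=O\Big(\varepsilon^{-7/6}\sum_{m\le\varepsilon^{-2/3}}m^{-3/4}\Big)=O(\varepsilon^{-4/3}).
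$$

The later periods lie in a spherical disc of radius $O(\varepsilon^{1/3})$ about $\infty$, which is covered by $O(\varepsilon^{-4/3})$ discs of radius $\varepsilon$. The rest of $E$ is bounded, and (i) applies to it. $\square$

## Concluding Remarks

For almost every polynomial of degree at least three, the basin boundaries of RNM have box dimension at most one in every bounded window, and box dimension $4/3$ on the sphere. The exponent comes from the normalization in (1). Far from the roots $A(z)=|p(z)|$, so each iteration lowers $|z|^2$ by about $2n/9$ and barely changes the direction of $z$. The pattern of basins in one thin annulus is then repeated in all the larger ones, and Theorem 2 shows that this pattern is not radial.

Three questions remain open.

1. How wide are the striped sectors? The proof gives no lower bound, and they may be too thin to appear in a polynomiograph.
2. Which polynomials have no stripes? Quadratics and $z^n-1$ are examples. Our arguments do not decide individual nongeneric cases such as $z^3-2z+2$.
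3. Can the dimension exceed $4/3$ on the null set excluded from Theorem 4, for instance when a critical point is multiple?

## References

[1] Ablowitz, M. J., Halburd, R. and Herbst, B. (2000). On the extension of the Painlevé property to difference equations. *Nonlinearity*. 13: 889–905.

[2] Bieberbach, L. (1965). *Theorie der gewöhnlichen Differentialgleichungen*, 2nd ed. Berlin: Springer-Verlag.

[3] Cayley, A. (1879). The Newton–Fourier imaginary problem. *American Journal of Mathematics*. 2: 97.

[4] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84: 497–540.

[5] Epureanu, B. I. and Greenside, H. S. (1998). Fractal basins of attraction associated with a damped Newton's method. *SIAM Review*. 40: 102–109.

[6] Eremenko, A. (2012). Invariant curves and semiconjugacies of rational functions. *Fund. Math.* 219: 263–270.

[7] Fornæss, J. E., Hu, M., Truong, T. T. and Watanabe, T. (2024). Backtracking New Q-Newton's method, Newton's flow, Voronoi's diagram and stochastic root finding. *Complex Analysis and Operator Theory*. 18: 112.

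[8] Hakim, M. (1998). Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity. *Duke Math. J.* 92: 403–428.

[9] Hayman, W. K. (1964). *Meromorphic Functions*. Oxford: Clarendon Press.

[10] Kalantari, B. (2020). A globally convergent Newton method for polynomials. arXiv:2003.00372, original version.

[11] Kalantari, B. The Robust Newton Method for polynomials and its polynomiography. arXiv:2003.00372, revised version.

[12] Milnor, J. (2006). *Dynamics in One Complex Variable*, 3rd ed. Princeton: Princeton University Press.

[13] Radunović, G., Žubrinić, D. and Županović, V. Fractal analysis of Hopf bifurcation at infinity. arXiv:1502.03009.

[14] Tricot, C. (1995). *Curves and Fractal Dimension*. New York: Springer-Verlag.

[15] Ushiki, S. (1980). Sur les liaisons-cols des systèmes dynamiques analytiques. *C. R. Acad. Sci. Paris Sér. A*. 291: 447–449.

[16] Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Berlin: Springer-Verlag.

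[17] Zehnder, E. (1977). A simple proof of a generalization of a theorem by C. L. Siegel. In *Geometry and Topology*, Lecture Notes in Mathematics 597. Berlin: Springer-Verlag, 855–866.
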